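\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Subexponential Widths and Minimax Upper Bounds\\ for Sigmoidal Ridge Combinations under Every Design}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Approximation and estimation of single-hidden-layer neural networks in $d$ variables are studied under an arbitrary design distribution $P$. The activation is a sigmoid, the outer weights have $\ell_1$ norm at most one, and the inner weights are unrestricted. It is shown that for every $P$ a single linear space of dimension at most $\exp(d^{1-\gamma})$ approximates all such networks within $d^{-\gamma}$ in $L_2(P)$, where $\gamma>0$ is universal. The classical covering argument needs dimension exponential in $d$, even for constant accuracy. It follows that the minimax mean square error is $O(\sqrt{d^{1-\gamma}/n})$ once $\log n\ge 5d^{1-\gamma}$. Hence no design extends to sigmoids the lower bound of order $\sqrt{d/n}$ that holds for sinusoidal nets up to exponentially large $n$. It also follows that a real matrix of rank $(\log N)^{1+\gamma}$ agrees in sign with an $N\times N$ Hadamard matrix in at most a fraction $1/2+o(1)$ of its entries. The main step is an information-theoretic anti-concentration inequality for inner products of arbitrary independent random vectors.
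\end{abstract}

\section{Introduction}

A ridge combination is a function $\sum_k c_k\phi(\theta_k\cdot x-t_k)$ on $\R^d$. Given a design distribution $P$, let $\F_{v_0,v_1,\phi}$ be the closure in $L_2(P)$ of those combinations with $\|\theta_k\|_1\le v_0$ and $\sum_k|c_k|\le v_1$. The value $v_0=\infty$ is allowed. By a sigmoid we mean any nondecreasing $\phi$ with values in $[-1,1]$. The extreme example is $\sgn(z)$, equal to $1$ for $z>0$ and to $-1$ otherwise.

Suppose that $n$ independent copies of $(X,Y)$ are observed, where $X\sim P$, $Y=f(X)+\varepsilon$, and $\varepsilon\sim N(0,1)$ is independent of $X$. With $\|\cdot\|$ the norm of $L_2(P)$, the minimax risk is
\[
R_{n,d}(\F,P)=\inf_{\hat f}\sup_{f\in\F}\E\|f-\hat f\|^2 .
\]

Half-spaces have VC dimension $d+1$. Hence, for every $P$ and $\epsilon\le1$, the units $\sgn(\theta\cdot x-t)$ have an $\epsilon$-net in $L_2(P)$ of size at most
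\begin{equation}\label{eq:vc}
(C/\epsilon)^{2(d+1)};
\end{equation}
see \cite{Haussler95}. For sigmoids and fixed $v_1$, this gives the design-free bound $R_{n,d}=O(\sqrt{d/n})$, which goes back to \cite{Barron94} with an extra logarithm. The exponent $1/2$ can be raised by a term of order $1/d$ \cite{Makovoz,YangBarron,SiegelXu}. While $\log n=O(d)$, that refinement changes only the constant.

Klusowski and Barron \cite{KB} asked for lower bounds that are likewise a power of $d/n$. For the sine activation, the uniform design on the cube and $v_0=d$, they proved $R_{n,d}\ge c\sqrt{d/n}$ up to sample sizes exponential in $d$. Their proof packs the class by combining exponentially many orthonormal sinusoids according to a constant weight code. They transferred the bound to sigmoids at the price of multiplying the outer norm by a factor of order $v_0$, which for $v_0=d$ loses the growth in $d$. The upper bound holds for all designs, so it is natural to ask whether some design makes sigmoids as hard as sinusoids throughout this range.

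Behind this is a question about linear approximation. Exponentially many orthonormal functions cannot be approximated by a linear space of subexponential dimension. Is there a design under which the same is true of the signum units? For Gaussian, log-concave and discrete product designs, polynomials of low degree approximate them \cite{KKMS,BOW}. For a general design, the only bound we know of is the span of the net \eqref{eq:vc}, of dimension $e^{O(d)}$ at constant accuracy. No argument based on VC dimension alone can improve this, because the $2^d$ parity functions are orthonormal and have VC dimension $d$. The lower bounds on widths in \cite{Barron93,SiegelXu} carry constants that depend on $d$, and do not settle the question. Design-dependent dimensions of this kind are studied in \cite{KMS}.

We show that there is no such design. Under every $P$, the signum units lie close to a space of dimension $\exp(d^{1-\gamma})$. In consequence, both the metric entropy and the minimax risk of sigmoidal nets fall below their VC bounds by a power of $d$, well before $n$ is exponential in $d$.

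Any result of this kind implies a bound on matrix rigidity. The classical bounds for explicit $N\times N$ matrices say that $\Omega((N^2/r)\log(N/r))$ entries must be changed to bring the rank down to $r$ \cite{Friedman,SSS}. This is a constant fraction of the entries only for $r=O(\log N)$. Recent lower bounds for Hadamard matrices, on rigidity over finite fields \cite{AlmanLiang} and on approximate sign-rank \cite{BHKR}, also stop at rank of order $\log N$. Over the reals, our theorem reaches rank $(\log N)^{1+\gamma}$.

The proof borrows several ideas. We use the radial isotropic position of Tyler and Forster \cite{Tyler,Forster}. We build partitions from communication protocols on independent inputs, as in \cite{BFS}, and one of our tests resembles Raz's protocol for a vector in a subspace \cite{Raz}. Conditioning on a Gaussian observation to control covariances is Eldan's stochastic localization \cite{Eldan,EAM}. Lemma~\ref{lem:rank} is a Gaussian form of an interpolation argument of Razborov \cite{Razborov}. The closest relative of Lemma~\ref{lem:anti} known to us is the inequality of Chakrabarti and Regev \cite{CR}, which concerns large subsets of Gaussian space.

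\section{Results for signum nets}

Here is the main result. Throughout, $\gamma=10^{-5}$, logarithms are natural, and $C,c$ denote positive universal constants. We have not tried to optimize $\gamma$.

\begin{theorem}\label{thm:main}
There is a universal $d_0$ with the following property. For every $d\ge d_0$ and every probability measure $P$ on $\R^d$, there is a linear space $V\subset L_2(P)$ such that
\[
\dim V\le\exp(d^{1-\gamma})\qquad\text{and}\qquad
\sup_{\theta\in\R^d,\ t\in\R}\ \inf_{g\in V}\|\sgn(\theta\cdot x-t)-g\|\le d^{-\gamma}.
\]
\end{theorem}

Four lemmas precede the proof. In them, $x\sim\mu$ and $w\sim\nu$ are independent and have bounded densities on the unit sphere of $\R^d$. The aim is to approximate $\sgn(w\cdot x)$ in mean square by a function of small \emph{rank}, that is, a sum of few products of a function of $w$ and a function of $x$.

We do this by cutting the set of pairs into rectangles (product sets), on most of which the sign is given by an inner product with margin $d^{-3/5}$. A polynomial of degree $d^{2/3}$ in that inner product then approximates the sign. The rectangles are produced in rounds. Lemma~\ref{lem:round} shows that one round disposes of a mass $p$ at an entropy cost much smaller than $pd$. Lemma~\ref{lem:structure} splits a round into two cases, and Lemmas~\ref{lem:rank} and~\ref{lem:anti} supply the margin in the harder case.

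We assume that $d$ is large and put
\[
L=\lceil d^{1/3000}\rceil,\qquad m=d/L^5,\qquad S=d/L^6,\qquad K=257\,d\log^2 d/L^2 .
\]
The Euclidean and Frobenius norms are $|\cdot|$ and $\|\cdot\|_F$. The symbol $\lesssim$ hides a factor $(\log d)^C$. We call $w$ \emph{isotropic} if $\E ww^\top=I/d$, and then write
\[
M(D)=d\,\E[ww^\top 1\{w\in D\}]\preceq I .
\]
Besides textbook inequalities, we use three published facts.

\begin{enumerate}
\item[(F1)] Let $\chi(z)=\max\{-2,\min\{2,z\}\}$, let $X$ be a subspace of dimension $k\ge1$, and let $\epsilon\le1$. The functions $w\mapsto\chi(w\cdot\xi)$, $\xi\in X$, can be divided into $(C/\epsilon)^{Ck}$ classes of $L_1(\nu)$-diameter at most $\epsilon$. This is the covering bound for classes of pseudo-dimension at most $k$ \cite{Haussler92}.

\item[(F2)] Let $u$ be a random vector with $|u|\le1$, and let $h_s=su+B_s$ for an independent Brownian motion $B$. The law of $u$ given $(h_r)_{r\le s}$ is the prior reweighted by $\exp(h_s\cdot u-s|u|^2/2)$. If $\Sigma_s$ is its covariance and $\mathcal E(s)=\E\tr\Sigma_s\in[0,1]$, then \cite{GSV,EAM}
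\[
I(u;h_s)=\tfrac12\textstyle\int_0^s\mathcal E(r)\,dr,\qquad \mathcal E'(s)=-\E\|\Sigma_s\|_F^2 .
\]

\item[(F3)] Any pair $(U,Y)$ of random vectors with $I(U;Y)<\infty$ can be realized with $Y$ a function of $(U,Z)$, where $Z$ is independent of $U$ and $H(Y\mid Z)\le2I(U;Y)+C$ \cite{LiElGamal}.
\end{enumerate}

\begin{lemma}\label{lem:structure}
If $w$ is isotropic, there is a set $A$ with $\mu(A)\ge e^{-K}$ of one of the following two kinds.

\emph{Clustered.} There are a set $D$, a function $\sigma:D\to\{-1,1\}$ and a matrix $\rho$ with
\[
0\preceq\rho\preceq M(D),\qquad\|\rho\|_F^2=L,\qquad\tr\rho\le16L^2,
\]
such that $\nu\{w\in D:\sgn(w\cdot x)\ne\sigma(w)\}\le d^{-3}$ for every $x\in A$.

\emph{Diffuse.} There are a map $u$ from $A$ to the unit ball and a function $g$ with $|g|\le2$, with two properties. Under $\mu(\cdot\mid A)$, every ball of radius $1/2$ contains $u(x)$ with probability at most $e^{-m/2}$. For every $x\in A$, the function $\Lambda=g(w)+w\cdot u(x)$ satisfies
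\[
\nu\{w:|\Lambda|>1/d,\ \sgn\Lambda\ne\sgn(w\cdot x)\}\le d^{-3}.
\]
\end{lemma}

\begin{proof}
Put $a=4L$, $\eta=1/(4a)$ and $\delta=d^{-5}$. Start with $A$ the whole sphere and $D$ empty, and repeat the following step.

If $M(D)$ has $a$ eigenvalues that are at least $1/2$, stop. Then $A$ is clustered, with $\rho$ half the projection on $a$ corresponding eigenvectors. (The bound on sign errors is checked below.) Otherwise let $X_0$ be the span of the eigenvectors with eigenvalue at least $1/2$, so that $\dim X_0<a$.

Draw $4a$ independent $(a-1)$-tuples of points from $\mu(\cdot\mid A)$, and let $X$ be the span of all these points. Since $\dim X\le4a^2<d$, the distance $r(x)=\dist(x,X)$ is positive outside a null set, which we discard. Draw $a$ further points $x_1,\dots,x_a$. By symmetry, the probability that $(x_j)_{j\ne i}$ has a span strictly closer to $x_i$ than each of the other $4a$ tuples is at most $1/(4a+1)$. We may therefore fix $X$ so that, with probability at least $3/4$,
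\begin{equation}\label{eq:far}
\dist(x_i,\operatorname{span}\{x_j:j\ne i\})\ge r(x_i)\qquad\text{for all }i .
\end{equation}
Let $\ell_x(w)=\chi(w\cdot x/r(x))$ and $A_x=\{x'\in A:\|\ell_{x'}-\ell_x\|_{L_1(\nu)}\le\delta\}$. Call $x$ \emph{heavy} if $\mu(A_x\mid A)\ge\exp(-m\log^2d)$, and \emph{light} otherwise.

\emph{Suppose the light points have conditional mass at most $1/(2a)$.} Then some heavy points $x_1,\dots,x_a$ satisfy \eqref{eq:far}. Choose $z=\sum_ic_ix_i$ orthogonal to $X_0$, with $\max_i|c_i|r(x_i)=1$. By \eqref{eq:far}, $|z|\ge1$. Put
\[
D_i=\{w\notin D:|w\cdot x_i|>r(x_i)/d\}.
\]
Outside $D\cup D_1\cup\dots\cup D_a$ we have $|w\cdot z|\le a/d$. For $\hat z=z/|z|$, isotropy gives
\[
1=d\,\E(w\cdot\hat z)^2\le\tfrac12+\textstyle\sum_i\hat z^\top M(D_i)\hat z+a^2/d .
\]
So some $M(D_i)$ has an eigenvalue at least $\eta$, and $M(D_i)\succeq\eta vv^\top$ for a unit vector $v$. Replace $A$ by $A_{x_i}$, add $D_i$ to $D$, and set $\sigma(w)=\sgn(w\cdot x_i)$ on $D_i$. For $x\in A_{x_i}$, a sign error on $D_i$ forces $|\ell_x-\ell_{x_i}|>1/d$, which has probability at most $d\delta=d^{-4}$.

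Stop if this case has occurred $L/\eta^2=256L^3$ times. The sets added to $D$ are disjoint, so $\rho_0=\eta\sum_jv_jv_j^\top\preceq M(D)$. Also $\|\rho_0\|_F^2\ge L$ and $\tr\rho_0=16L^2$. Scaling $\rho_0$ down shows that $A$ is clustered. Under either stopping rule, the sign errors total at most $256L^3d^{-4}\le d^{-3}$.

\emph{Suppose the light points have conditional mass more than $1/(2a)$.} Let $A_0$ be the set of them, and let $u_0(x)$ be the component of $x/r(x)$ orthogonal to $X$. It lies in the unit ball about $z_0=0$. Given $A_j$, with $|u_0-z_j|\le2^{-j}$ on it, look for a ball of radius $2^{-j-1}$ that contains $u_0(x)$ for a fraction at least $e^{-m}$ of $A_j$. If there is one, call its center $z_{j+1}$ and call that part $A_{j+1}$. On $A_j$ we have
\[
x/r(x)=\xi(x)+(u_0(x)-z_j),\qquad\xi(x)\in X+\R z_j .
\]
Suppose the process reaches the first $j$ with $2^{-j}\le\delta/4$. Then (F1) divides $A_j$ into $d^{Ca^2}$ classes, in each of which the functions $\ell_x$ are within $\delta$ of one another. The largest class has conditional mass at least
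\[
(2a)^{-1}e^{-Cm\log d}d^{-Ca^2}\ge\exp(-m\log^2d).
\]
Its points are then heavy, a contradiction.

So the process halts earlier, at some $j$. Put $u=2^j(u_0-z_j)$. Since $|w\cdot u|\le1$, the sign of $w\cdot x$ is that of $\chi(2^jw\cdot\xi)+w\cdot u$. Apply (F1) with diameter $\delta$ to the functions $\chi(2^jw\cdot\xi)$. Replace $A$ by the largest class, and let $g$ be one of its functions. This class holds a fraction at least $d^{-Ca^2}\ge e^{-m/2}$ of $A_j$, which gives the bound on balls. Markov's inequality bounds the sign errors by $d\delta$. Hence $A$ is diffuse, and we stop.

There are at most $257L^3$ steps, and each keeps a fraction at least $\exp(-m\log^2d)$ of the mass. This gives $\mu(A)\ge e^{-K}$.
\end{proof}

The next lemma says that a bounded function of small rank is nearly uncorrelated with a Gaussian inner product. The Cauchy--Schwarz inequality would give only $\sqrt d$.

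\begin{lemma}\label{lem:rank}
Let $(G_1,\omega_1)$ and $(G_2,\omega_2)$ be independent pairs, with $G_1,G_2$ standard Gaussian in $\R^d$. Let $F=\sum_{j=1}^N\alpha_j(G_1,\omega_1)\beta_j(G_2,\omega_2)$, with bounded factors and $|F|\le1$. Then
\[
|\E[(G_1\cdot G_2)F]|\le C\log(2N).
\]
\end{lemma}

\begin{proof}
Conditioning on $(G_1,G_2)$ preserves the hypotheses, so we may drop $\omega_1,\omega_2$. The singular values of the kernel $F$ then sum to at most $\sqrt N$. For $|r|<1$, let $f(r)$ be the mean of $F$ when corresponding coordinates of $G_1$ and $G_2$ have correlation $r$. Then $|f(r)|\le1$. Expanding the singular functions in Hermite polynomials gives
\[
f(r)=\textstyle\sum_kf_kr^k,\qquad\sum_k|f_k|\le\sqrt N,\qquad f_1=\E[(G_1\cdot G_2)F].
\]
The partial sum of degree $l=\lceil\log_2(2N)\rceil$ is therefore bounded by $2$ on $[-1/2,1/2]$. Bernstein's inequality for its derivative at zero gives $|f_1|\le4l$.
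\end{proof}

Now let $w$ be isotropic, and observe $y=\sqrt b\,w+G$ with $G$ standard Gaussian. Write $\bar w=\E[w\mid y]$, $\tilde w=w-\bar w$, and $\Sigma'=\operatorname{Cov}(w\mid y)$. By (F2) there is a $b$, depending only on $\nu$, with
\begin{equation}\label{eq:b}
d/L^{19}\le b\le2d/L^{19},\qquad\E\|\Sigma'\|_F^2\le2/b .
\end{equation}
The following lemma shows that if an inner product retains variance after both vectors have been observed in noise, then it is unlikely to fall in a short interval.

\begin{lemma}\label{lem:anti}
Let $w$ and $b$ be as above, and let $u$ be any random vector in the unit ball, independent of $(w,G)$. There is an $s\in[S,2S]$ such that the following hold, with $h=h_s$ as in \emph{(F2)}, $\Sigma=\operatorname{Cov}(u\mid h)$ and $Q=\tilde w^\top\Sigma\tilde w$.
\begin{enumerate}
\item[(i)] $\E Q^2\le CL^6/d^2$.
\item[(ii)] Some function $\hat Q$ of $(h,y)$ satisfies $\E|\hat Q-Q|\le d^{-6/5}$.
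\item[(iii)] For every measurable function $g$,
\[
\PP\{|g(w)+w\cdot u|\le d^{-3/5},\ Q\ge1/(8L^6d)\}\le CL^{-19}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Put
\[
t=d/L^{95},\quad t'=d^{3/4},\quad\lambda=\sqrt d\,L^{35},\quad R=d^{-1/16},\quad q=\lceil\lambda RL^{48}\rceil .
\]
Since $131/3000<1/16$, we have $q\log d\le\sqrt d\,L^{-48}$. By (F2), each of the nonnegative quantities
\begin{equation}\label{eq:time}
\E\|\Sigma_s\|_F^2,\qquad\frac{\mathcal E(s-t)-\mathcal E(s)}{t},\qquad\frac{\mathcal E(s)-\mathcal E(s+t')}{t'}
\end{equation}
has integral at most $1$ over $s\in[S,2S]$. Fix $s$ at which all three are at most $3/S$. Let $P_h$ be the posterior law of $u$ and $\bar u$ its mean.

Each of $w,\bar w,\tilde w$ is independent of $\Sigma$ and has second moment matrix at most $I/d$. So $\E|\Sigma w|^2$, $\E|\Sigma\bar w|^2$ and $\E|\Sigma\tilde w|^2$ are all at most $3L^6/d^2$. As $Q^2\le4|\Sigma\tilde w|^2$, this proves (i). Conditioning on $(h,y)$ gives
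\[
\E|\tilde w^\top\Sigma\bar w|\le\E\big[\|\Sigma'\|_F^{1/2}|\Sigma\bar w|\big]\le(2/b)^{1/4}(3L^6/d^2)^{1/2}.
\]
Together with the second moments of Gaussian linear and quadratic forms, this yields
\begin{equation}\label{eq:small}
\E|\tilde w^\top\Sigma\bar w|+b^{-1/2}\E|G^\top\Sigma w|+b^{-1}\E|G^\top\Sigma G-\tr\Sigma|\le CL^8d^{-5/4}.
\end{equation}
Take $\hat Q=b^{-1}(y^\top\Sigma y-\tr\Sigma)-\bar w^\top\Sigma\bar w$. Then
\[
\hat Q-Q=2\tilde w^\top\Sigma\bar w+2b^{-1/2}G^\top\Sigma w+b^{-1}(G^\top\Sigma G-\tr\Sigma),
\]
and (ii) follows. We prove (iii) in three steps.

\emph{Step 1: trimming the posterior.} For each $h$, repeatedly remove a set of the form
\[
\{v\text{ not yet removed}:\ e\cdot(v-\bar u)>R\},\qquad|e|=1,
\]
as long as some such set has $P_h$-mass greater than $e^{-\sqrt d}$. For measurability, take the first suitable $e$ in a fixed dense sequence; by Fatou's lemma no other $e$ is suitable at the end. At most $e^{\sqrt d}$ sets are removed. Let $J$ be the index of the one containing $u$, with $J=0$ if there is none. The mean of each removed set is farther than $R$ from $\bar u$. Hence, with $\mathcal E_J=\E|u-\E[u\mid h,J]|^2$,
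\[
R^2\,\PP(J\ne0)\le\E|\E[u\mid h,J]-\bar u|^2=\mathcal E(s)-\mathcal E_J .
\]
To bound this, consider the later increment $\Delta=h_{s+t'}-h_s$. Applying (F2) conditionally gives
\[
\tfrac{t'}2\mathcal E_J\ge I(u;\Delta\mid h,J)\ge I(u;\Delta\mid h)-H(J)\ge\tfrac{t'}2\mathcal E(s+t')-\sqrt d-1 .
\]
By the choice of $s$,
\begin{equation}\label{eq:trim}
\PP(J\ne0)\le R^{-2}\big(3t'/S+4\sqrt d/t'\big)\le CL^6d^{-1/8}\le L^{-96}.
\end{equation}

\emph{Step 2: an approximation of small rank.} Let $h^-=h_{s-t}$, $\bar u^-=\E[u\mid h^-]$ and $a=g(w)+w\cdot\bar u^-$. With $\Phi$ the standard normal distribution function, define
\[
F=\int\Phi\big(\lambda[a+w\cdot(v-\bar u)]\big)P_h(dv),\qquad
\psi=\int\Phi'\big(\lambda[a+w\cdot(v-\bar u)]\big)P_h(dv).
\]
Both lie in $[0,1]$. Jackson's theorem gives a polynomial $p_a$ of degree $q$, depending continuously on $a$, that is within $C\lambda R/q\le CL^{-48}$ of $z\mapsto\Phi(\lambda[a+z])$ on $[-R,R]$. By Chebyshev's growth bound, $|p_a|\le2(4/R)^q\le d^q$ on $[-2,2]$. Let
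\[
F'=\int_{\text{not removed}}p_a\big(w\cdot(v-\bar u)\big)P_h(dv).
\]
For \emph{every} unit vector $w$, the remaining mass with $|w\cdot(v-\bar u)|>R$ is at most $2e^{-\sqrt d}\le d^{-q-1}$. So $|F'|\le2$ everywhere, and $|F-F'|$ is at most the removed mass plus $CL^{-48}$. By \eqref{eq:trim}, $\E(F-F')^2\le CL^{-96}$. For fixed $h^-$, the coefficients of $p_a$ depend only on $w$. Expanding in monomials of $v-\bar u$ shows that $F'$, as a function of $(h,w)$, has rank at most $(d+1)^q$.

Write $h=h^-+tu+\sqrt t\,G_1$, where $G_1$ is standard Gaussian and independent of $(u,h^-)$. Let $w^*$ be a fresh draw from the law of $w$ given $y$, and put $G_2=y-\sqrt b\,w^*$. Since $(w^*,y)$ has the law of $(w,y)$, the vector $G_2$ is standard Gaussian. Apply Lemma~\ref{lem:rank} to $F'/2$, conditionally on $h^-$, with $\omega_1=u$ and $\omega_2=w$. Apply the Cauchy--Schwarz inequality to $F-F'$. The result is
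\begin{equation}\label{eq:corr}
|\E[(G_1\cdot G_2)F]|\le Cq\log d+C\sqrt d\,L^{-48}\le\sqrt t .
\end{equation}

\emph{Step 3: integration by parts.} The laws $P_h$ form an exponential family in $h$. So $\nabla_h\bar u=\Sigma$, and with $h^-$ and $w$ held fixed,
\[
\nabla_hF=\int(v-\bar u)\,\Phi\big(\lambda[a+w\cdot(v-\bar u)]\big)P_h(dv)-\lambda\psi\,\Sigma w .
\]
The inner product of the integral with $G_2$ has absolute value at most $(G_2^\top\Sigma G_2)^{1/2}$. This has mean at most $1$, because $G_2$ is independent of $\Sigma$. Gaussian integration by parts in $G_1$ gives $\E[(G_1\cdot G_2)F]=\sqrt t\,\E[G_2\cdot\nabla_hF]$. Thus \eqref{eq:corr} implies
\[
\lambda\,\E[\psi\,G_2^\top\Sigma w]\le2 .
\]
Averaging over $w^*$ replaces $G_2$ by $\sqrt b\,\tilde w+G$, and
\[
(\sqrt b\,\tilde w+G)^\top\Sigma w=\sqrt b\,(Q+\tilde w^\top\Sigma\bar w)+G^\top\Sigma w .
\]
Using \eqref{eq:b} and \eqref{eq:small}, we conclude that
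\begin{equation}\label{eq:key}
\E[\psi Q]\le2/(\lambda\sqrt b)+CL^8d^{-5/4}\le CL^{-25}/d .
\end{equation}

Given $(h^-,h,w,y)$, the law of $u$ is $P_h$. So $\psi$ is the conditional mean of
\[
\Phi'\big(\lambda[g(w)+w\cdot u-w\cdot(\bar u-\bar u^-)]\big).
\]
By \eqref{eq:time} and isotropy, $\PP\{\lambda|w\cdot(\bar u-\bar u^-)|>1\}\le3\lambda^2t/(Sd)=3L^{-19}$. Outside this event, $|g(w)+w\cdot u|\le d^{-3/5}\le1/\lambda$ makes the last display at least $\Phi'(2)$. Since $Q\ge0$, the probability in (iii) is at most $3L^{-19}+8L^6d\,\E[\psi Q]/\Phi'(2)$. By \eqref{eq:key}, this is at most $CL^{-19}$.
\end{proof}

We now build the partitions. A \emph{score} on a rectangle is a function
\[
\Lambda(w,x)=g(w)+\zeta(w)\cdot u(x),
\]
where $|g|\le2$ and $\zeta,u$ take values in the unit ball of $\R^d$. A pair in a scored rectangle is \emph{bad} if $\Lambda(w,x)\sgn(w\cdot x)<d^{-3/5}$. Consider a countable partition into rectangles, up to null sets, some of which carry scores. Write $H$ for its entropy under the product measure, $p$ for the mass of the scored rectangles, and $\beta$ for the mass of the bad pairs.

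\begin{lemma}\label{lem:round}
For any $\mu,\nu$ with bounded densities, there is such a partition with
\begin{equation}\label{eq:round}
H/d+\beta+d^{-3}\le L^{-1/3}p .
\end{equation}
\end{lemma}

\begin{proof}
First we make $w$ isotropic, following \cite{Tyler,Forster}. The bounded density gives $\E\log|Tw|\ge\log\|T\|_{\mathrm{op}}-C_\nu$, so $\E\log|Tw|$ attains a minimum over $\det T=1$. The first-order condition at the minimum says that $Tw/|Tw|$ is isotropic. Replace $w$ by this vector, and $x$ by the unit vector along $(T^\top)^{-1}x$. Signs are unchanged, and the densities remain bounded.

Apply Lemma~\ref{lem:structure} repeatedly, each time to $\mu$ conditioned on the part not yet covered. This gives at most $2e^K$ disjoint sets $A$, each clustered or diffuse, of total mass at least $1/2$.

The partition will come from a conversation between Alice, who holds $x$, and Bob, who holds $w$. Bob sends $y=\sqrt b\,w+G$, and Alice accepts or declines. Only if she accepts does she name the set $A$ containing $x$. Further messages may then follow, ending in a decision on whether to score. Gaussian messages are generated by (F3), and entropies are conditional on all auxiliary randomness. By (F2), the message $y$ has entropy at most $b+C$.

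Fix $A$ and condition on $x\in A$. Let $\pi_A$, $p_A$ and $\beta_A$ be the probabilities of accepting, of scoring, and of scoring a bad pair. Let $H_A$ be the expected entropy of the further messages. We claim that the conversation can be arranged so that $b\ge1$ and
\begin{equation}\label{eq:trial}
b+K\pi_A+H_A\lesssim p_A\,d/\sqrt L,\qquad\beta_A\lesssim p_A/L,\qquad p_A\ge1/d .
\end{equation}

\emph{Case 1: $A$ is clustered.} Let $Z=d\,w^\top\rho w\in[0,d]$. Then $\E Z\le16L^2$ and $\E[Z1_D]=\tr(\rho M(D))\ge L$. Hence some power of two $z\in[1,d]$ satisfies
\[
\nu\{w\in D:Z\ge z\}\ge cL/(z\log d).
\]
Put $\tau=\sqrt L\log^2d$ and $b=\tau d/z$. Alice accepts if
\[
y^\top\rho y-\tr\rho=\tau Z/z+2\sqrt b\,w^\top\rho G+(G^\top\rho G-\tr\rho)
\]
exceeds $\tau/2$. Given $w$, the middle term is centered Gaussian with variance at most $4\tau Z/z$. The last term exceeds $2\sqrt{Lr}+2r$ in absolute value with probability at most $2e^{-r}$ \cite{LM}; take $r=3\log d$. So Alice accepts with probability at least $1/2$ if $Z\ge z$, and at most $1/d$ if $Z\le z/4$. By Markov's inequality, $\pi_A\le CL^2/z$.

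After she names $A$, Bob says whether $w\in D$. If so, they score with $\Lambda=\sigma(w)$. Thus $p_A\ge cL/(z\log d)$, $\beta_A\le d^{-3}$ and $H_A\le1$, which gives \eqref{eq:trial}.

When $A$ is diffuse, take $b$ from \eqref{eq:b} and apply Lemma~\ref{lem:anti} to $u=u(x)$. Alice generates $h$ herself. The score is $\Lambda=g(w)+w\cdot u$. Apart from probability $d^{-3}$, a scored pair can be bad only if $|\Lambda|\le d^{-3/5}$. Put $Q_0=1/(L^6d)$.

\emph{Case 2: $A$ is diffuse and $\E Q\ge Q_0$.} Alice accepts if $\hat Q\ge Q_0/4$, and they score with no further message. By part (i) and the Paley--Zygmund inequality, $\PP(Q\ge Q_0/2)\ge cL^{-18}$. By part (ii), $\PP(|\hat Q-Q|>Q_0/8)\le L^{-19}$. So $p_A=\pi_A\ge cL^{-18}$, and part (iii) gives $\beta_A\le CL^{-19}$. Since $b\le2d/L^{19}$, we obtain \eqref{eq:trial}.

\emph{Case 3: $A$ is diffuse and $\E Q<Q_0$.} Alice draws a second point $u^*$ from $P_h$. Put $\tau=1/(40\sqrt d)$ and $p_0=L^{-5}/\log^2d$. We first show that
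\begin{equation}\label{eq:spread}
\PP\{|w\cdot(u-u^*)|>10\tau\}\ge p_0 .
\end{equation}
Let $\mathcal Z$ consist of those $z$ with $|z|\le2$ for which $E_z=\{w:|w\cdot z|>10\tau\}$ has mass at most $2p_0$. By isotropy, $z=d\,\E[(w\cdot z)w]$. By the Cauchy--Schwarz inequality, $z$ is within $10\tau\sqrt d=1/4$ of $z'=d\,\E[(w\cdot z)w1_{E_z}]$. For an independent standard Gaussian vector $\Gamma$ and all $z\in\mathcal Z$, the same inequality gives
\[
(\Gamma\cdot z')^2\le4d\,\E_w[(\Gamma\cdot w)^21_{E_z}]\le4d\big(8p_0\log d+\E_w[(\Gamma\cdot w)^2-4\log d]_+\big).
\]
The right side does not depend on $z$, and has mean at most $Cm/\log d$. By Sudakov's inequality, the points $z'$ are covered by $e^{m/4}$ balls of radius $1/4$. Hence $\mathcal Z$ is covered by $e^{m/4}$ balls of radius $1/2$. If $u$ and $u^*$ were independent, diffuseness would give $\PP(u-u^*\in\mathcal Z)\le e^{-m/4}$. Their mutual information is at most $I(u;h)\le S$. By Fano's inequality, the actual probability is at most $4(S+1)/m\le1/2$. This proves \eqref{eq:spread}.

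Alice accepts if $|\bar w\cdot(u-u^*)|>8\tau$. Define
\[
\hat\Lambda=g(w)+w\cdot\bar u+\bar w\cdot(u-\bar u).
\]
Then $\Lambda-\hat\Lambda=\tilde w\cdot(u-\bar u)$ has second moment $\E Q$, so it exceeds $\tau$ in absolute value with probability at most $CL^{-6}$. The same is true with $u^*$ in place of $u$. Hence \eqref{eq:spread} gives $\pi_A\ge p_0/2$. Exchanging $u$ and $u^*$ preserves their joint law with $(h,w,y)$ and the event of acceptance. On that event it changes $\hat\Lambda$ by more than $8\tau$. Therefore acceptance and $|\hat\Lambda|>4\tau$ occur together with probability at least $\pi_A/2$.

After naming $A$, Alice sends $h$ and the number $\bar w\cdot(u-\bar u)$ rounded to within $\tau$. Bob computes the rounded value of $\hat\Lambda$, and they score if he reports that its absolute value is at least $3\tau$. Then $p_A\ge\pi_A/2\ge p_0/4$ and $H_A\le CS$. Scored pairs have $|\hat\Lambda|\ge2\tau$, so $\beta_A\le CL^{-6}$. Again \eqref{eq:trial} holds.

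\emph{Combining the cases.} Bob must choose $b$ without knowing $A$. Only $O(\log d)$ values of $b$ occur, so one value serves sets of total mass at least $c/\log d$. Bob uses that value, and Alice declines outside those sets. Summing over those sets, the transcript has entropy at most
\[
b+C+\textstyle\sum_A\mu(A)\big[(K+1)\pi_A+H_A\big].
\]
Once the auxiliary randomness is fixed, each message is a function of the sender's input and the earlier messages. The transcripts then define a partition into rectangles. Averaging over the auxiliary randomness, \eqref{eq:trial} gives $\E[H/d+\beta+d^{-3}]\lesssim\E[p]/\sqrt L$. For large $d$, some value of the randomness therefore satisfies \eqref{eq:round}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
First let $\mu,\nu$ have bounded densities on the sphere. Apply Lemma~\ref{lem:round}, and apply it again inside each unscored rectangle of positive mass, for $d^4$ rounds in all. This is legitimate because conditioning on a rectangle preserves independence and boundedness of the densities. Each round scores a fraction at least $d^{-3}$ of what is left, so the final unscored mass is at most $e^{-d}$.

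Sum \eqref{eq:round} over all applications, weighted by the masses of the rectangles. The scored masses add to at most one. By the chain rule, the final partition has entropy at most $dL^{-1/3}$, and its bad pairs have mass at most $L^{-1/3}$. By Markov's inequality, the rectangles of mass less than $\exp(-dL^{-1/6})$ have total mass at most $L^{-1/6}$. Discard them. At most $\exp(dL^{-1/6})$ rectangles remain.

By Jackson's theorem, some polynomial $\Psi$ of degree at most $d^{2/3}$ is within $Cd^{-1/15}$ of $\max\{-1,\min\{1,d^{3/5}z\}\}$ on $[-3,3]$. Let $F=\Psi(\Lambda)$ on each remaining scored rectangle, and $F=0$ elsewhere. On one rectangle, $F$ is a polynomial in $u(x)$ whose coefficients depend on $w$, so it has rank at most $(d+1)^{d^{2/3}}$ there. Also $|F|\le2$. Since $L^{-1/6}\le d^{-1/18000}$, for large $d$ we have
\begin{equation}\label{eq:matrix}
\operatorname{rank}F\le\exp(d^{1-5\gamma}),\qquad\E(\sgn(w\cdot x)-F)^2\le d^{-5\gamma}.
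\end{equation}

Now let $P$ be arbitrary. By \eqref{eq:vc}, the signum units have a $d^{-1}$-net $\mathcal W$, consisting of units, with $\log\#\mathcal W\le Cd\log d$. The sign patterns of these units divide $\R^d$ into finitely many cells. Choose a point $x$ in each cell. Raise the thresholds slightly, so that no chosen point lies on a boundary and no sign at a chosen point changes. Pass to the vectors $(x,1)$ and $(\theta,-t)$, normalized in $\R^{d+1}$. Replace each of them by the uniform law on a spherical cap so small that all signs stay the same.

Give each cell its $P$-mass, and put the uniform law on any nonempty $\mathcal W'\subset\mathcal W$. Then \eqref{eq:matrix} applies in dimension $d+1$. Averaging $F$ over the caps gives a function of the unit and the cell, with no larger rank or error. By Markov's inequality, at least half of $\mathcal W'$ lies within $\sqrt2\,d^{-5\gamma/2}$ of one subspace of $L_2(P)$ of dimension at most $\exp((d+1)^{1-5\gamma})$. Start from $\mathcal W'=\mathcal W$, remove that half, and repeat. After $Cd\log d$ steps the net is exhausted. The sum $V$ of the subspaces obtained has the required properties for large $d$.
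\end{proof}

\section{Implications for neural nets}

A sigmoid is a uniform limit of convex combinations of the functions $\pm\sgn(\pm z-t)$ and the constants $\pm1$. So for every sigmoid $\phi$ and every $v_0$, the class $\F_{v_0,v_1,\phi}$ is contained in $\F_{\infty,v_1,\sgn}$. Let $\mathcal N(\epsilon)$ denote the $\epsilon$-covering number of $\F_{v_0,v_1,\phi}$ in $L_2(P)$.

\begin{corollary}\label{cor:nets}
Let $d\ge d_0$, let $\phi$ be a sigmoid, and let $0<v_0\le\infty$. The following hold for every design $P$.
\begin{enumerate}
\item[(a)] Every $f\in\F_{v_0,v_1,\phi}$ is within $v_1d^{-\gamma}$ of the space $V$ of Theorem~\ref{thm:main}. Some estimator that is linear in the responses has risk at most $v_1^2d^{-2\gamma}+(1+v_1^2)\exp(d^{1-\gamma})/n$.
\item[(b)] If $\epsilon\le v_1\exp(-d^{1-\gamma})$, then $\log\mathcal N(\epsilon)\le Cd^{1-\gamma}(v_1/\epsilon)^2$.
\item[(c)] If $\log n\ge5d^{1-\gamma}$, then
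\[
R_{n,d}(\F_{v_0,v_1,\phi},P)\le C(1+v_1^2)\Big(\frac{d^{1-\gamma}}{n}\Big)^{1/2}.
\]
\end{enumerate}
\end{corollary}

\begin{proof}
Distance to $V$ is a seminorm, which gives the first part of (a). For an orthonormal basis $(e_j)$ of $V$, estimate each coefficient of $f$ by $n^{-1}\sum_iY_ie_j(X_i)$. These estimates are unbiased, with variance at most $(1+v_1^2)/n$. This gives the second part.

For (b), let $\Pi$ be the projection on $V$. The residuals $g-\Pi g$ of the signum units have norm at most $d^{-\gamma}$, and covering numbers at most \eqref{eq:vc}. By Dudley's bound, their Gaussian width is at most $Cd^{-\gamma}\sqrt{d\log d}$. The same holds for their closed symmetric convex hull. Sudakov's inequality, together with a volume bound in $V$, gives
\[
\log\mathcal N(\epsilon)\le Cd^{1-2\gamma}(\log d)(v_1/\epsilon)^2+(\dim V)\log(1+Cv_1/\epsilon).
\]
When $v_1/\epsilon\ge\dim V$, the last term is at most $C(v_1/\epsilon)^2$.

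For (c), least squares over an $\epsilon$-net of functions bounded by $v_1$ has risk at most
\[
C\big[\epsilon^2+(1+v_1^2)(1+\log\mathcal N(\epsilon))/n\big];
\]
see \cite{Barron91}. Take $\epsilon^2=v_1^2(d^{1-\gamma}/n)^{1/2}$, which is in the range of (b).
\end{proof}

Take $v_1=1$ and $\exp(5d^{1-\gamma})\le n\le e^{cd}$. In this range, sinusoidal nets with $v_0=d$ have risk at least $c\sqrt{d/n}$ under the uniform design \cite{KB}. Sigmoidal nets have risk smaller by a power of $d$, whatever the design and however large the inner weights.

Part (a) also shows that some loss in passing from sinusoids to sigmoids is unavoidable. Among $2\dim V$ orthonormal functions, at least one has squared distance $1/2$ or more from $V$. So under any design, a sigmoidal class containing $2\exp(d^{1-\gamma})$ orthonormal functions must have $v_1\ge d^\gamma/\sqrt2$.

\section{Implications for sign matrices}

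The sign pattern of a real matrix of rank $d$ is a table of signum units evaluated at points of $\R^d$. Theorem~\ref{thm:main} therefore limits how well such a pattern can imitate a matrix of small operator norm.

\begin{theorem}\label{thm:rigid}
Let $\mathsf A$ be an $N\times N$ matrix with entries $\pm1$, and let $\mathsf B$ be a real $N\times N$ matrix of rank at most $d$, where $d\ge d_0$. The fraction of entries with $\sgn\mathsf B_{ij}=\mathsf A_{ij}$ is at most
\[
\tfrac12+\tfrac12d^{-\gamma}+\tfrac12\exp(d^{1-\gamma}/2)\,\|\mathsf A\|_{\mathrm{op}}/N .
\]
In particular, at least $(1/2-o(1))N^2$ entries of an $N\times N$ Hadamard matrix must be changed to bring its real rank, or even its sign-rank, down to $(\log N)^{1+\gamma}$.
\end{theorem}

\begin{proof}
Write $\mathsf B_{ij}=\theta_i\cdot x_j$, and let $P$ be the empirical law of $x_1,\dots,x_N$. Project each row of $\sgn\mathsf B$ on the space $V$ of Theorem~\ref{thm:main}. The resulting matrix $\mathsf F$ has rank at most $\dim V$ and Frobenius norm at most $N$. So its nuclear norm is at most $N\sqrt{\dim V}$. Also $\|\sgn\mathsf B-\mathsf F\|_F\le d^{-\gamma}N$. Hence
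\[
\textstyle\sum_{i,j}\mathsf A_{ij}\sgn\mathsf B_{ij}\le d^{-\gamma}N^2+\|\mathsf A\|_{\mathrm{op}}N\sqrt{\dim V},
\]
which is the first claim. A Hadamard matrix has $\|\mathsf A\|_{\mathrm{op}}=\sqrt N$, and $d=\lfloor(\log N)^{1+\gamma}\rfloor$ satisfies $d^{1-\gamma}=o(\log N)$.
\end{proof}

No bound is assumed on the size or precision of the entries of $\mathsf B$. We know of no earlier proof, for any polynomial-time family of sign matrices, that a constant fraction of the entries must be changed to reach a real rank of larger order than $\log N$.

\section{Discussion}

Sigmoidal nets are smaller than the VC dimension of their units suggests, under every design. The saving comes from the geometry of the inner product. Where the design is clustered, the pairs $(w,x)$ on which the sign is settled can be found with short messages. Where it is diffuse, Lemma~\ref{lem:anti} keeps the inner product from piling up at the threshold, and polynomial approximation takes over.

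The result is asymptotic. The exponent $\gamma$ is small, $d_0$ is very large, and the proof gives no efficient way to find $V$. Nor have we determined the smallest dimension that suffices at constant accuracy. It is superpolynomial, by a known construction \cite{ABFR,AlmanWilliams}. Each parity on $k$ bits agrees, on $99$ percent of inputs, with the sign of a polynomial of degree $O(\sqrt k)$. Take all monomials up to that degree as coordinates. This gives a design on the cube, with $\log d=O(\sqrt k\log k)$, under which $2^k$ orthonormal functions are each within $1/5$ of a signum unit. Accuracy $1/2$ then requires dimension $2^{k-1}\ge\exp(c(\log d/\log\log d)^2)$.

It remains open whether a quasi-polynomial dimension always suffices. By the proof of Theorem~\ref{thm:rigid}, a positive answer would make Hadamard matrices rigid over the reals up to rank $\exp((\log N)^c)$.

\end{document}
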